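# A gap in the growth of optimal value functions of homogeneous discrete-time systems: the role of the transcendence degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the infinite-horizon optimal value function of a homogeneous discrete-time system grows when the state is dilated by a large factor $\varepsilon$. We consider continuous semialgebraic dynamics of degree $\nu>1$ with rational weights, and continuous, positive definite, homogeneous stage costs. If the coefficients of the dynamics generate a field of transcendence degree at most one, the worst-case value is either polynomially bounded, or at least $\exp((\log\varepsilon)^{1+\eta})$ for some $\eta>0$ and arbitrarily large $\varepsilon$. For algebraic coefficients, the lower bound holds for all large $\varepsilon$. In transcendence degree two the gap disappears, and arbitrarily slow superpolynomial growth occurs. For polynomial systems with unit weights, $n\ge16$ states and $m\ge2$ inputs, the best $\eta$ is of order $1/(n(n+m))$. In transcendence degree at most one, but not two, we also show that finiteness of all doubly exponentially weighted optimal costs forces dead-beat controllability on an open dense set.

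## I. Introduction

Homogeneity relates optimal control problems posed at different points of a ray. When the dynamics has degree $\nu=1$ and the stage cost has degree $\mu$, dilating the state by $\varepsilon$ multiplies the optimal value $V$ by $\varepsilon^\mu$, see [2], [3]. Granzotto, Postoyan, Buşoniu, Nešić and Daafouz [1] treated arbitrary degrees, building on the notion of Sanchez et al. [4]. They showed that a dilation amounts to weighting the $k$-th stage cost by $\varepsilon^{\mu\nu^k}$. For $\nu>1$, $\mu>0$ and $\varepsilon>1$, their upper bound on the $i$-th iterate of value iteration (VI) scales as $\varepsilon^{\mu\nu^i}$. This factor diverges with $i$, so it says nothing about the infinite horizon.

How fast, then, does $V$ grow along rays when $\nu>1$? We have not found this question in the literature. We study it for continuous semialgebraic dynamics with rational weights and continuous positive definite stage costs.

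We first show that $V$ is polynomially bounded exactly when all states can be brought arbitrarily close to the origin in a fixed number of steps. The main result is that polynomial growth cannot be missed narrowly, provided the coefficients of the dynamics satisfy an arithmetic condition. Let $W(\varepsilon)$ be the supremum of $V$ on the homogeneous ball of radius $\varepsilon$, and suppose that $W$ is not polynomially bounded.

| Transcendence degree of the coefficients | Validity of $W(\varepsilon)\ge\exp((\log\varepsilon)^{1+\eta})$ for some $\eta>0$ |
|---|---|
| 0 | for all large $\varepsilon$ |
| 1 | for arbitrarily large $\varepsilon$, but not always for all large $\varepsilon$ |
| 2 | can fail for all large $\varepsilon$ |

For instance, growth like $\varepsilon^{\log\log\varepsilon}$ is impossible for a model made of rational numbers and one arbitrary real parameter. With two real parameters, superpolynomial growth can be slower still. We also determine the order of the best $\eta$ for polynomial systems with unit weights, at least 16 states and at least two inputs. The same method links the existence assumption of [1] to dead-beat controllability.

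Quantifier elimination was used in [5] to test dead-beat controllability of polynomial systems. We use its quantitative form [8], uniformly in the horizon. For algebraic data, this gives a separation bound of a familiar kind, see [6] for polynomial optimization and [7] for escape times of linear systems. To allow an arbitrary real parameter, we apply Gel'fond's transcendence criterion [9], [10] to all horizons at once. Our examples adapt two classical devices: Khintchine's pairs of numbers with interlaced rational approximations [11, Ch. V], and chains of repeated powers as in [12].

Section II collects notation and tools. Section III proves the gap, and Section IV applies the method to weighted costs and VI. Section V establishes sharpness. Section VI treats a planar example, and Section VII concludes.

## II. Preliminaries

We write $|\cdot|$ for the maximum norm of a real vector and for the modulus of a complex number. Given positive weights $r=(r_1,\dots,r_n)$, let
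$$\lambda^r(\varepsilon)x:=(\varepsilon^{r_1}x_1,\dots,\varepsilon^{r_n}x_n),\qquad \|x\|:=\max_i|x_i|^{1/r_i},\qquad \underline r:=\min_i r_i .$$
Then $\|\lambda^r(\varepsilon)x\|=\varepsilon\|x\|$, and $|x|\le\|x\|^{\underline r}$ on $\mathcal B:=[-1,1]^n=\{\|x\|\le1\}$. The same notation applies to inputs, with weights $q$. *Unit weights* means that all $r_i$ and $q_i$ equal one. A function of $\varepsilon$ with values in $[0,\infty]$ is *polynomially bounded* if it is at most $\varepsilon^A$ for some $A$ and all large $\varepsilon$.

For a field $K\subset\mathbb R$, $\operatorname{trdeg}K$ is the largest number of elements of $K$ that are algebraically independent over $\mathbb Q$. An integer polynomial has *size at most $N$* if its degree is at most $N$ and its coefficients are at most $e^N$ in absolute value. We use two published results.

**Fact 1** (consequence of [8, Theorem 14.16]). There is an absolute constant $c_0\in\mathbb Z_{>0}$ with the following property. Let $F$ be a Boolean combination of sign conditions on $s$ integer polynomials of degree at most $d$, where $d\ge2$, with coefficients of at most $\tau$ bits. Let $k_1,k_2,k_3\ge1$. Then the formula
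$$\forall X\in\mathbb R^{k_1}\ \exists X'\in\mathbb R^{k_2}\ F(X,X',Y),\qquad Y\in\mathbb R^{k_3},$$
is equivalent to a Boolean combination of sign conditions on integer polynomials in $Y$ of size at most $(\tau+s)d^{c_0k_1k_2k_3}$. □

**Fact 2** (Gel'fond's criterion, see [9] and [10, Lemma 2.2]). Let $\theta$ be transcendental. For infinitely many integers $N$, no $A\in\mathbb Z[T]$ of size at most $N$ satisfies $0<|A(\theta)|\le\exp(-N^3)$. □

We set $c:=8c_0+1$. We call $\theta\in\mathbb R^p$ *typical* if, for all large integers $N$, every nonzero integer polynomial $A$ of size at most $N$ satisfies $|A(\theta)|\ge\exp(-pN^{p+3})$. The next lemma is a standard metric estimate.

**Lemma 1.** Lebesgue-almost every $\theta\in\mathbb R^p$ is typical. □

**Proof.** Let $\delta\in(0,1]$. A monic polynomial in one variable of degree at most $N$ has modulus at least $\delta^N$ outside a set of length $2N\delta$, as is seen by factoring it. Apply this in the last variable, and use induction on the leading coefficient. It follows that a nonzero integer polynomial of degree at most $N$ has modulus at least $\delta^{pN}$ on $[-R,R]^p$, outside a set of measure at most $2pN\delta(2R)^{p-1}$. There are $\exp(O(N^{p+1}))$ polynomials of size at most $N$. Take $\delta=\exp(-N^{p+2})$ and apply the Borel–Cantelli lemma. ∎

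## III. Main results

### A. Homogeneous system and cost

Consider
$$x^+=f(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{1}$$
The solution at time $k$ from $x$ under $\mathbf u=(u(0),u(1),\dots)$ is denoted by $\phi(k,x,\mathbf u)$, or simply by $x(k)$.

**Standing Assumption 1 (SA1).** The map $f$ is continuous and semialgebraic. There are positive rational weights $r,q$ and a degree $\nu>1$ such that $f(\lambda^r(\varepsilon)x,\lambda^q(\varepsilon)u)=\lambda^r(\varepsilon^\nu)f(x,u)$ for all $x$, $u$ and $\varepsilon>0$. □

We fix a description of the graph of $f$ as a Boolean combination of sign conditions on polynomials of degree at most $D$, where $D\ge2$ is an integer. We denote by $K$ the field generated over $\mathbb Q$ by their coefficients. If $f$ is polynomial with unit weights, we take $D=\nu$ and the field generated by the coefficients of $f$.

**Standing Assumption 2 (SA2).** The stage cost $\ell$ is continuous and positive for $(x,u)\ne0$. There is $\mu>0$ such that $\ell(\lambda^r(\varepsilon)x,\lambda^q(\varepsilon)u)=\varepsilon^\mu\ell(x,u)$ for all $x$, $u$ and $\varepsilon>0$. □

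No algebraic condition is placed on $\ell$. By compactness, there are $\underline\ell,\overline\ell>0$ with
$$\underline\ell\max\{\|x\|,\|u\|\}^\mu\le\ell(x,u)\le\overline\ell\max\{\|x\|,\|u\|\}^\mu. \tag{2}$$

Following [1], for $\gamma_1>0$ and $\gamma_2\in\mathbb R$ we define
$$V_{\gamma_1,\gamma_2}(x):=\inf_{\mathbf u}\sum_{k=0}^\infty\gamma_1^{\gamma_2^k}\,\ell\big(\phi(k,x,\mathbf u),u(k)\big)\in[0,\infty],\qquad V:=V_{1,1}.$$
By SA1, the transformation
$$(x(k),u(k))\mapsto\big(\lambda^r(\varepsilon^{\nu^k})x(k),\ \lambda^q(\varepsilon^{\nu^k})u(k)\big) \tag{3}$$
is a bijection on the trajectories of (1). This gives the identity of [1, Theorem 1], which does not require finiteness:
$$V(\lambda^r(\varepsilon)x)=V_{\varepsilon^\mu,\nu}(x). \tag{4}$$

**Lemma 2.** (i) There is $\rho>0$ such that $V$ is bounded on $\{\|x\|\le\rho\}$. (ii) Each $V_{\gamma_1,\gamma_2}$ has closed sublevel sets, and the infimum defining it is attained. □

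**Proof.** Item (i) is the local stability argument of [4]. By SA1, $\|f(x,0)\|\le C\|x\|^\nu$ for some $C$. If $C\rho^{\nu-1}\le1/2$, the zero input at least halves $\|x\|$ at each step, and (2) bounds the cost.

For (ii), take states $x^j\to x$ and input sequences $\mathbf u^j$ whose cost from $x^j$ is at most $R+1/j$. By (2), each sequence $(u^j(k))_j$ is bounded. A diagonal subsequence and Fatou's lemma give an input sequence of cost at most $R$ from $x$. This proves both claims. ∎

### B. Polynomial growth

To treat single rays and the whole state space together, we call $\mathcal X\subset\mathbb R^n$ a *test set* in the following two cases.

- $\mathcal X$ is a compact box with rational vertices. We then set $\kappa:=n$ and $K_{\mathcal X}:=K$.
- $\mathcal X=\{x\}$. We then set $\kappa:=1$ and $K_{\mathcal X}:=K(x_1,\dots,x_n)$.

The growth of $V$ is measured by the nondecreasing functions
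$$W_{\mathcal X}(\varepsilon):=\sup_{x\in\mathcal X}V(\lambda^r(\varepsilon)x),\qquad W(\varepsilon):=W_{\mathcal B}(\varepsilon)=\sup_{\|x\|\le\varepsilon}V(x).$$
For $M\in\mathbb Z_{>0}\cup\{\infty\}$, the *residual* at time $k$ is
$$e_k(\mathcal X,M):=\sup_{x\in\mathcal X}\ \inf\big\{|\phi(k,x,\mathbf u)|:\ |u(j)|\le M\text{ for all }j\big\}.$$
It is finite, and we write $e_k(\mathcal X):=e_k(\mathcal X,\infty)$.

**Proposition 1.** Let $\mathcal X$ be a test set. For all $\varepsilon\ge1$ and $k\ge0$,
$$W_{\mathcal X}(\varepsilon)<\underline\ell\,\varepsilon^{\mu\nu^k/2}\quad\Longrightarrow\quad e_k(\mathcal X)\le\varepsilon^{-\underline r\nu^k/2}. \tag{5}$$
Moreover, $W_{\mathcal X}$ is polynomially bounded if and only if $e_N(\mathcal X)=0$ for some $N\ge1$. □

**Proof.** Under the premise of (5), by (2) and (4) every $x\in\mathcal X$ has a trajectory with
$$\varepsilon^{\mu\nu^k}\underline\ell\,\|x(k)\|^\mu<\underline\ell\,\varepsilon^{\mu\nu^k/2}.$$
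Hence $\|x(k)\|\le\varepsilon^{-\nu^k/2}\le1$, which proves (5).

If $W_{\mathcal X}(\varepsilon)\le\varepsilon^A$ for large $\varepsilon$, choose $N\ge1$ with $\mu\nu^N/2>A$. Letting $\varepsilon\to\infty$ in (5) gives $e_N(\mathcal X)=0$.

Conversely, suppose that $e_N(\mathcal X)=0$. By (3), every state of $\lambda^r(\varepsilon)\mathcal X$ can be steered into $\{\|x\|<\rho\}$ in $N$ steps. Define
$$E(\varepsilon):=\sup_{x(0)\in\lambda^r(\varepsilon)\mathcal X}\ \inf\Big\{\max_{k<N}|(x(k),u(k))|:\ \|x(N)\|<\rho\Big\}.$$
An input sequence that is feasible for one state is feasible on a neighbourhood of it. Thus $E(\varepsilon)<\infty$ by compactness. The weights are rational, so $E$ is semialgebraic, and a real-valued semialgebraic function of one variable is polynomially bounded [13, Proposition 2.6.1]. By (2), the first $N$ steps can be made at polynomially bounded cost. Lemma 2(i) bounds the remaining cost. ∎

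### C. Lower bounds on the residuals

We now show that a small nonzero residual produces a small nonzero value of an integer polynomial.

**Lemma 3.** Fix a test set $\mathcal X$ and $M$, and write $e_k=e_k(\mathcal X,M)$. Suppose that every element of $K_{\mathcal X}$ is algebraic over $\mathbb Q(\theta)$, where $\theta\in\mathbb R^p$ and $p\ge1$. Let $B:=D^{cp\kappa(n+m)}$. For every large $k$ with $0<e_k\le1$, there is $A_k\in\mathbb Z[T_1,\dots,T_p]$ of size at most $B^k$ such that
$$0<|A_k(\theta)|\le e_k\exp(B^k). \tag{6}$$
□

**Proof.** Consider the coefficients describing the graph of $f$, together with the coordinates of $x$ if $\mathcal X=\{x\}$. Each of these numbers is the only root, in some interval with rational endpoints, of a nonzero polynomial with coefficients in $\mathbb Z[\theta]$.

Introduce a new variable for each multiplication needed to evaluate these polynomials. We obtain a system $\Theta(t,\mathbf c)$ of equations and inequalities of degree at most two with integer coefficients. It does not depend on $k$. For $t=\theta$ it has exactly one solution $\mathbf c$, whose entries include all the numbers above.

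If $\mathcal X$ is a box, let $\Phi_k(t,y)$ be the following formula. For all $x(0)$, there exist $\mathbf c,x(1),\dots,x(k),u(0),\dots,u(k-1)$ such that either $x(0)\notin\mathcal X$, or
$$\Theta(t,\mathbf c),\qquad x(j+1)=f(x(j),u(j))\ \text{ and }\ |u(j)|\le M\ \text{ for }j<k,\qquad |x(k)|\le y.$$
Here the coefficients describing $f$ are read from $\mathbf c$, and the input bounds are omitted if $M=\infty$. If $\mathcal X$ is a singleton, $x(0)$ is also read from $\mathbf c$, the alternative $x(0)\notin\mathcal X$ is dropped, and the universal variable is a dummy scalar.

The formula involves $O(k)$ integer polynomials with bounded coefficients and degree at most $D+1\le D^2$. For large $k$, Fact 1 applies with $k_1=\kappa$, $k_2\le2k(n+m)$ and $k_3=p+1\le2p$. It gives an equivalent quantifier-free formula whose polynomials have size at most
$$S_k=O(k)\,D^{8c_0p\kappa(n+m)k}=o(B^k).$$

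Now $\Phi_k(\theta,y)$ is true for $y>e_k$ and false for $y<e_k$. Hence one of these polynomials, say $P(t,y)=\sum_iP_i(t)y^i$, satisfies $P(\theta,e_k)=0$ and $P(\theta,\cdot)\not\equiv0$. Otherwise, all signs would be constant near $y=e_k$.

Let $i_0$ be the least index with $P_{i_0}(\theta)\neq0$. Dividing $P(\theta,e_k)=0$ by $e_k^{i_0}$ gives
$$|P_{i_0}(\theta)|\le e_k\sum_{i>i_0}|P_i(\theta)|\le e_k\exp(O(S_k)).$$
We take $A_k=P_{i_0}$. ∎

**Proposition 2.** Fix a test set $\mathcal X$ and $M$, and suppose that $e_k=e_k(\mathcal X,M)>0$ for all $k\ge1$. Let $\Gamma:=D^{4c\kappa(n+m)}$. Then
$$e_k\ge\exp(-\Gamma^k) \tag{7}$$
holds

(i) for all large $k$, if $\operatorname{trdeg}K_{\mathcal X}=0$;

(ii) for infinitely many $k$, if $\operatorname{trdeg}K_{\mathcal X}=1$;

(iii) for all large $k$, with $\Gamma^{p(p+4)/4}$ in place of $\Gamma$, if the elements of $K_{\mathcal X}$ are algebraic over $\mathbb Q(\theta)$ for a typical $\theta\in\mathbb R^p$. □

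**Proof.** Inequality (7) is trivial when $e_k>1$, so we may use Lemma 3.

(i) Take $p=1$ and $\theta=0$. Then $A_k(0)$ is a nonzero integer, and (6) gives $e_k\ge\exp(-B^k)$. Here $\Gamma=B^4$, so (7) follows.

(ii) Take $p=1$ and a transcendental $\theta\in K_{\mathcal X}$. Again $\Gamma=B^4$. Suppose that (7) fails for all large $k$. Given any large integer $N$, choose $k$ with $B^k\le N<B^{k+1}$. Then $A_k$ has size at most $N$, and
$$0<|A_k(\theta)|\le\exp(B^k-B^{4k})\le\exp(-B^{3k+3})\le\exp(-N^3).$$
This contradicts Fact 2.

(iii) By typicality and (6), $e_k\ge\exp(-B^k-pB^{(p+3)k})\ge\exp(-B^{(p+4)k})$ for large $k$. Finally, $B^{p+4}=\Gamma^{p(p+4)/4}$. ∎

### D. Gap property of the optimal value function

**Theorem 1.** Under SA1 and SA2, let $\mathcal X$ be a test set such that $W_{\mathcal X}$ is not polynomially bounded, and let
$$\eta:=\frac{\log\nu}{8c\,\kappa(n+m)\log D}.$$
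Then
$$W_{\mathcal X}(\varepsilon)\ge\exp\big((\log\varepsilon)^{1+\eta}\big) \tag{8}$$
holds

(i) for all large $\varepsilon$, if $\operatorname{trdeg}K_{\mathcal X}=0$;

(ii) for arbitrarily large $\varepsilon$, if $\operatorname{trdeg}K_{\mathcal X}=1$;

(iii) for all large $\varepsilon$, with $4\eta/(p(p+4))$ in place of $\eta$, if the elements of $K_{\mathcal X}$ are algebraic over $\mathbb Q(\theta)$ for a typical $\theta\in\mathbb R^p$. □

**Proof.** By Proposition 1, $e_k(\mathcal X)>0$ for all $k\ge1$, so Proposition 2 applies with $M=\infty$. In each of the three cases, the respective constants satisfy $\Gamma^{2\eta}=\nu$.

Let $k$ be large and satisfy (7), and let $\Gamma^k\le\log\varepsilon\le\Gamma^{k+1}$. Since $\underline r\nu^k/2>1$,
$$\varepsilon^{-\underline r\nu^k/2}<\exp(-\Gamma^k)\le e_k(\mathcal X).$$
Thus (5) gives $W_{\mathcal X}(\varepsilon)\ge\underline\ell\,\varepsilon^{\mu\nu^k/2}$. Also $\nu^{k+1}=\Gamma^{2\eta(k+1)}\ge(\log\varepsilon)^{2\eta}$. Therefore, for large $k$,
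$$\log W_{\mathcal X}(\varepsilon)\ge\log\underline\ell+\frac{\mu}{2\nu}(\log\varepsilon)^{1+2\eta}\ge(\log\varepsilon)^{1+\eta}.$$
In cases (i) and (iii), these intervals cover all large $\varepsilon$. In case (ii), their union is unbounded. ∎

For polynomial systems with unit weights, $D=\nu$ and the degree cancels. We obtain $\eta=1/(8c\,n(n+m))$ for $W$, and $\eta=1/(8c(n+m))$ along a single ray. By Lemma 1, item (iii) covers almost every member of any family whose coefficients are algebraic over finitely many free real parameters.

## IV. Application to weighted costs and VI

Standing Assumption 3 of [1] requires, in particular, that $V_{\gamma_1,\gamma_2}(x)$ be finite and attained for all $\gamma_1$, $\gamma_2$ and $x$. In the example of [1], it is verified by a dead-beat strategy. In our setting, such strategies are essentially unavoidable when $\operatorname{trdeg}K\le1$, and one pair of weights is enough to detect them.

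**Theorem 2.** Under SA1 and SA2, suppose that $\operatorname{trdeg}K\le1$. Fix $\gamma_1>1$ and $\gamma_2>D^{4cn(n+m)}$.

(i) $V_{\gamma_1,\gamma_2}$ is bounded on $\mathcal B$ if and only if there are integers $N,M$ such that every state of $\mathcal B$ can be steered to $0$ in $N$ steps with inputs bounded by $M$. In that case, every state of $\mathbb R^n$ can be steered to $0$ in $N$ steps.

(ii) If $V_{\gamma_1,\gamma_2}$ is finite everywhere, the states that can be steered to $0$ in finite time include $\mathbb Q^n$ and an open dense set. □

**Proof.** Suppose that $V_{\gamma_1,\gamma_2}\le R$ on a test set $\mathcal X$ with $K_{\mathcal X}=K$. By (2), optimal trajectories from $\mathcal X$ satisfy
$$\underline\ell\max\{\|x(k)\|,\|u(k)\|\}^\mu\le R\,\gamma_1^{-\gamma_2^k}.$$
Hence there are an integer $M$ and $b>0$ such that $e_k(\mathcal X,M)\le\exp(-b\gamma_2^k)$ for all large $k$. Since $\gamma_2>\Gamma$, Proposition 2 forces $e_N(\mathcal X,M)=0$ for some $N$. The inputs now range over a compact set, so every state of $\mathcal X$ can be steered exactly to $0$ in $N$ steps.

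Taking $\mathcal X=\mathcal B$ proves the direct implication in (i). The converse follows from continuity and $f(0,0)=0$, and the last claim of (i) follows from (3).

For (ii), take first $\mathcal X=\{x\}$ with $x\in\mathbb Q^n$. Next, the closed sets $\{V_{\gamma_1,\gamma_2}\le R\}$, $R\in\mathbb Z_{>0}$, cover $\mathbb R^n$. By Baire's theorem, the union of their interiors is open and dense. Each of its points lies in a box with rational vertices on which $V_{\gamma_1,\gamma_2}$ is bounded, and the first paragraph applies to this box. ∎

**Remark 1.** Let $V_i$ be the $i$-th iterate of VI started at $V_0=0$, that is, the optimal $i$-step cost. The diagonal argument of Lemma 2 shows that $V_i\uparrow V$. By Proposition 1, the iterates therefore have a common upper bound of polynomial growth exactly when $e_N(\mathcal B)=0$ for some $N$. Otherwise, the factors $\varepsilon^{\mu\nu^i}$ in [1] cannot be replaced by a single polynomial envelope, and any common upper bound inherits the lower bounds of Theorem 1. □

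## V. Sharpness of the results

All systems in this section and the next are polynomial with unit weights, so that $\|\cdot\|=|\cdot|$. The conclusions hold for every $\ell$ satisfying SA2, and in particular for positive definite quadratic costs.

### A. The arithmetic condition

**Theorem 3.** Let $\psi(\varepsilon)\to\infty$ as $\varepsilon\to\infty$, arbitrarily slowly. There are two homogeneous polynomial systems with $n=5$, $m=1$ and $\nu=5$, and a nonempty open cone $\mathcal C$, with the following properties. For both systems, no state of $\mathcal C$ can be steered to $0$ in finite time, and $V$ is not polynomially bounded along any ray of $\mathcal C$. Moreover:

(i) For the first system, $\operatorname{trdeg}K\le2$ and $W(\varepsilon)\le\varepsilon^{\psi(\varepsilon)}$ for all large $\varepsilon$. Every $V_{\gamma_1,\gamma_2}$ is bounded on bounded sets.

(ii) For the second system, $\operatorname{trdeg}K\le1$ and $W(\varepsilon)\le\varepsilon^{\psi(\varepsilon)}$ for arbitrarily large $\varepsilon$. □

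Thus the conclusions of Theorems 1 and 2 can fail in transcendence degree two, and Theorem 1(ii) does not extend to all large $\varepsilon$.

**Proof.** Write $x=(z_1,z_2,w)\in\mathbb C^2\times\mathbb R\cong\mathbb R^5$. Let $\omega_i=\exp(2\pi\sqrt{-1}\,\varphi_i)$, where the irrational numbers $\varphi_1,\varphi_2$ are chosen below. With $H:=(w-\operatorname{Re}z_1)(w-\operatorname{Re}z_2)$, consider
$$z_i^+=H\,\omega_i\big(u^2z_i+(w-u)^2w\big),\quad i=1,2,\qquad\quad w^+=H\big(u^2+(w-u)^2\big)w. \tag{9}$$
This system is homogeneous of degree 5. Its coefficients are algebraic over $\mathbb Q(\operatorname{Re}\omega_1,\operatorname{Re}\omega_2)$. Let $\mathcal C:=\{|z_1|<w,\ |z_2|<w\}$.

*Step 1: the residuals are positive on $\mathcal C$.* As long as $w$ and $H$ are positive, the ratios $\zeta_i=z_i/w$ satisfy
$$\zeta_i^+=\omega_i(t\zeta_i+1-t),\qquad t=\frac{u^2}{u^2+(w-u)^2}\in[0,1].$$
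The set $\Omega_i:=\{|\zeta|<1\}\cup\{\omega_i^j:j\ge1\}$ does not contain $1$. It is invariant under all these maps. This is clear for $t\in\{0,1\}$, and follows from the strict convexity of the disc for $0<t<1$.

Fix $x\in\mathcal C$. The points obtained from $\zeta_i(0)$ by $k$ such maps form a compact subset of $\Omega_i$. Hence $1-\operatorname{Re}\zeta_i(k)\ge l_k$ for some $l_k>0$ that does not depend on the inputs. Since $u^2+(w-u)^2\ge w^2/2$, induction gives $w(k+1)\ge l_k^2w(k)^5/2>0$. Thus $e_k(\{x\})>0$ for all $k$. Together with Proposition 1, this proves the claims on $\mathcal C$.

*Step 2: a control strategy.* Let $|x|\le\varepsilon$ with $\varepsilon\ge1$. Apply $u(0)=0$, and then $u(k)=w(k)$. For $k\ge1$, this gives $x(k)=w(k)(\omega_1^k,\omega_2^k,1)$ and $|(x(k),u(k))|=|w(k)|$. Put
$$b_k:=2|w(k)|,\qquad \chi_k:=\tfrac1{16}(1-\operatorname{Re}\omega_1^k)(1-\operatorname{Re}\omega_2^k)\in[0,1].$$
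Then $b_1\le(2\varepsilon)^5$ and $b_{k+1}=\chi_kb_k^5$. Consequently,
$$b_k\le(2\varepsilon)^{5^k}\min_{1\le j<k}\chi_j\qquad(k\ge2). \tag{10}$$

*Step 3: choice of the angles.* Choose an increasing sequence $R_k\to\infty$ with $R_k\ge2$ and $\psi\ge6^k$ on $[R_k,\infty)$. Define the decreasing sequence
$$\delta_k:=\tfrac12(2R_{k+1})^{-5^k}\exp(-k^k).$$
Let $N_1=2$ and $N_2=4$. Recursively choose powers of two $N_{j+2}\ge N_{j+1}^2$ such that $2N_j/N_{j+2}\le\delta_{N_{j+1}}$. Set
$$\varphi_1:=\sum_{j\text{ odd}}\frac1{N_j},\qquad \varphi_2:=\sum_{j\text{ even}}\frac1{N_j}.$$
Their binary expansions are not eventually periodic, so both numbers are irrational.

If $i\equiv j\pmod 2$, the distance from $N_j\varphi_i$ to $\mathbb Z$ is at most $2N_j/N_{j+2}$. Using $1-\cos s\le|s|$ for this factor of $\chi_{N_j}$, and bounding the other factor by 2, we obtain $\chi_{N_j}\le\delta_{N_{j+1}}$. By (10),
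$$b_k\le(2\varepsilon)^{5^k}\delta_k\qquad\text{whenever }N_j<k\le N_{j+1}. \tag{11}$$
These ranges cover all $k\ge3$.

*Step 4: cost estimates.* Let $R_k\le\varepsilon\le R_{k+1}$. Then (11) gives $b_k\le1/2$, and $b_{j+1}\le b_j^5$ afterwards. Hence, for large $k$,
$$W(\varepsilon)\le\overline\ell\Big(k(2\varepsilon)^{\mu5^k}+\sum_{j\ge0}2^{-\mu5^j}\Big)\le\varepsilon^{6^k}\le\varepsilon^{\psi(\varepsilon)}. \tag{12}$$
For any fixed $\varepsilon\ge1$, $\gamma_1$ and $\gamma_2$, (11) bounds the $k$-th weighted stage cost, for $k\ge3$, by
$$\overline\ell\exp\big(|\log\gamma_1|\,|\gamma_2|^k+\mu5^k\log(2\varepsilon)-\mu k^k\big).$$
This is summable, which proves (i).

For (ii), replace $\omega_2$ by $\omega_1$ in (9). Steps 1 and 2 are unchanged, and (11) still holds for odd $j$. Thus (12) holds for infinitely many $k$. ∎

### B. The width of the gap

The next result shows that both values of $\eta$ given after Theorem 1 are optimal up to an absolute factor.

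**Theorem 4.** There is an absolute constant $C_*$ such that the following holds for all $n\ge16$ and $m\ge2$.

(i) There is a homogeneous polynomial system of degree 7 with rational coefficients for which $W$ is not polynomially bounded, and
$$\log W(\varepsilon)\le(\log\varepsilon)^{1+C_*/(n(n+m))}\quad\text{for all large }\varepsilon.$$

(ii) There are a system of the same kind and $x\in\mathbb Q^n$ for which $W_{\{x\}}$ is not polynomially bounded, and
$$\log W_{\{x\}}(\varepsilon)\le(\log\varepsilon)^{1+C_*/(n+m)}\quad\text{for all large }\varepsilon.$$
□

**Proof.** Let $L:=\lfloor(n-1)/5\rfloor\ge3$ and $G:=2^{L+m-2}\ge8$. We have $n\le10L$ and $n+m\le12\log_2G$. Constants in $O(\cdot)$ may depend on $n$, $m$ and $\ell$.

*Step 1: construction.* We first define an auxiliary system $\xi^+=g(\xi,v)$ on $\mathbb R^{n-1}$. Its state consists of five vectors $d,s,a,y,h\in\mathbb R^L$, and any remaining coordinates are mapped to zero. Its input is $v=(\alpha,\beta,v_1,\dots,v_{m-2})$. With the conventions $a_0:=1/2$, $h_0:=1$ and $v_0:=s_L$, let
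$$Q:=\sum_{j=1}^{m-2}(v_j-v_{j-1}^2)^2+v_{m-2}^2,$$
and
$$\begin{aligned}
&d_1^+=s_1^+=\alpha,\qquad d_i^+=d_{i-1},\qquad s_i^+=s_{i-1}^2 &&(2\le i\le L),\\
&y_i^+=\beta^2(y_i-d_L)^2+(1-\beta)^2(a_{i-1}-d_L)^2+Q &&(1\le i\le L),\\
&a_i^+=a_i,\qquad h_i^+=h_{i-1}(y_i-a_i^2) &&(1\le i\le L).
\end{aligned}$$
The map $g$ has degree at most 4. For (i), set $H(\xi):=a_Lh_L$. For (ii), set $H(\xi):=y_1^2$ and replace the updates of $a$, $h$ and $y_2,\dots,y_L$ by zero. In both cases, define
$$f\big((w\xi,w),\,wv\big):=w^7H(\xi)\,\big(g(\xi,v),1\big). \tag{13}$$
The right-hand side equals $w\cdot[w^2H(\xi)]\cdot[w^4(g(\xi,v),1)]$. It is therefore a homogeneous polynomial of degree 7 in $x=(w\xi,w)$ and $u=wv$. Trajectories with $w(0)\neq0$ are described by $\xi^+=g(\xi,v)$ and $w^+=w^7H(\xi)$ until they reach $0$.

*Step 2: the residuals are positive.* Start with $w=1$, with all coordinates of $d,s,y,h$ equal to 1, and with $a_i\in(0,1]$. Then $s_L=d_L^{2^{L-1}}$ at all times.

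We claim that $y_i(k)\ge l_k$ for some $l_k>0$ that depends on $a_{i-1}$ but not on the inputs. In case (ii), only $i=1$ is concerned. Take $l_0=1$. Given $l_k$, let $l:=\min\{l_k,a_{i-1}\}/2$.

- If $|d_L|\le l$, then $y_i^+\ge(\beta^2+(1-\beta)^2)l^2\ge l^2/2$.
- If $|d_L|>l$, then $s_L$ is bounded away from zero. So is $Q$, because $Q\to0$ forces $v_{m-2},\dots,v_0\to0$ in turn.

This proves the claim by induction. In case (ii), it gives a positive lower bound on each $w(k)$ from $x=(1,\dots,1)$. Hence $e_k(\{x\})>0$ for all $k$.

In case (i), fix $N$. Choose $a_1,\dots,a_L$ successively so small that $a_i^2\le\frac12\min_{k\le N}l_k(a_{i-1})$. Up to time $N$, all $y_i-a_i^2$ then have positive lower bounds that do not depend on the inputs. So do all $h_i$, and hence $w$. Thus $e_N(\mathcal B)>0$. In both cases, Proposition 1 excludes polynomial growth.

*Step 3: available moves.* For $k\ge L$, the value $d_L(k)=\alpha(k-L)$ can be assigned freely, whatever the initial state. The choice $v_j=v_{j-1}^2$ then gives $Q=d_L^G$. For a given $i$, we can thus make the following moves.

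- (a) $y_i^+=a_{i-1}^G$, using $\beta=0$ and $d_L=a_{i-1}$.
- (b) $y_i^+=y_i^G$, using $\beta=1$ and $d_L=y_i$.
- (c) $y_i^+=a_i^2$, provided $0\le y_i\le\min\{1,|a_i|\}$. Use $\beta=1$ and apply the intermediate value theorem to $d_L\in[y_i,y_i+|a_i|]$.

Inputs not specified by these moves are set to zero.

*Step 4: the upper bound in (i).* Let $|x|\le\varepsilon$ with $\varepsilon$ large. The polynomial $f$ is divisible by the two coordinates of $x$ written as $w$ and $wa_L$. If either has modulus below $\varepsilon^{-7}$, then $|f(x,0)|=O(\varepsilon^{-1})$. Lemma 2(i) then gives $V(x)=O(\varepsilon^\mu)$.

Otherwise, $|\xi|\le\varepsilon^8$ and $|a_L|\ge\varepsilon^{-8}$. Let $T\ge1$ be the least integer with $2^{-G^{LT}}\le\varepsilon^{-8}$, so that $G^{LT}=O(\log\varepsilon)$. Let $i\ge1$ be the least index with $|a_i|\ge2^{-G^{iT}}$. It exists because $i=L$ qualifies. By minimality, or by $a_0=1/2$ if $i=1$, we have $|a_{i-1}|\le2^{-G^{(i-1)T}}$. Hence
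$$0\le a_{i-1}^{G^T}\le\min\{1,|a_i|\}.$$
From time $L$, apply (a) once, then (b) $T-1$ times, then (c). This makes $y_i=a_i^2$. Then $h_i,h_{i+1},\dots,h_L$ vanish at successive times, and $x$ reaches $0$ by time $T+2L+2$.

The inputs used satisfy $|v|\le\varepsilon^{O(1)}$. Hence $|u(k)|\le\varepsilon^{O(1)}|x(k)|$ and $|x(k+1)|\le\varepsilon^{O(1)}|x(k)|^7$, so $|(x(k),u(k))|\le\varepsilon^{O(7^k)}$. We conclude that
$$\log W(\varepsilon)=O(7^T\log\varepsilon)=O\big((\log\varepsilon)^{1+\log7/(L\log G)}\big).$$
Since $n(n+m)\le120L\log_2G$, item (i) follows.

*Step 5: the upper bound in (ii).* Start from $\varepsilon(1,\dots,1)$. From time $L$, apply (a) once and then (b) repeatedly, with $i=1$. The sequences $\xi$ and $v$ are bounded and do not depend on $\varepsilon$, and $y_1(L+j)=2^{-G^j}$ for $j\ge1$. Hence
$$\log w(k)\le7^k(\log\varepsilon+O(1))-G^{k-L-1}\qquad(k\ge L+2).$$
The state therefore enters $\{|x|\le\rho\}$ at a time $k$ with $(G/7)^k=O(\log\varepsilon)$. By (2) and Lemma 2(i),
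$$\log W_{\{x\}}(\varepsilon)=O(7^k\log\varepsilon)=O\big((\log\varepsilon)^{1+\log7/\log(G/7)}\big).$$
As $G\ge8$, $\log(G/7)$ is at least a positive absolute multiple of $\log G$, and hence of $n+m$. ∎

## VI. Case study

Finite superpolynomial growth already occurs in the plane with one input. Consider the system of degree 4
$$x_1^+=x_2^2(x_1^2+2x_2^2),\qquad x_2^+=(x_1u-x_2^2)^2+u^4. \tag{14}$$

**Proposition 3.** For system (14), $V$ is finite everywhere. For every $x$ with $x_2\ne0$, the ratio $\log V(\varepsilon x)/(\log\varepsilon)^\sigma$ stays between two positive constants as $\varepsilon\to\infty$, where
$$\sigma:=\frac{\log6}{\log(3/2)}\approx4.42 .$$
□

**Proof.** If $x_2=0$, the input $u=0$ steers the state to the origin. Otherwise, let $t:=|x_2|/|x|\in(0,1]$. For every $u$,
$$t^2|x|^4\le x_1^+\le3t^2|x|^4,\qquad x_2^+\ge t^8|x|^4/16.$$
The last bound comes from the first term of $x_2^+$ if $|u|\le t^2|x|/2$, and from the second term otherwise. Hence $t^+\ge t^6/48$.

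Along every trajectory from $\varepsilon x$, we therefore have $\log t(k)\ge-O(6^k)$. Inserting this in $|x^+|\ge t^2|x|^4$ gives
$$\log|x(k)|\ge4^k\log\varepsilon-C6^k,$$
where $C>0$ depends only on $x$. Take the largest $k$ with $C(3/2)^k\le\frac12\log\varepsilon$. Then $\log|x(k)|\ge\frac124^k\log\varepsilon$, which is of order $(\log\varepsilon)^\sigma$. The lower bound follows from (2).

For the upper bound, apply $u(0)=0$, which gives $0<t(1)\le1/2$. Then apply $u=x_2^2/x_1$. This feedback satisfies $|u|\le|x|$, and it gives $0<t^+\le t^6$ and $|x^+|\le3t^2|x|^4$. Hence, for some $C',C''>0$,
$$\log|x(k)|\le4^k(\log\varepsilon+C')-C''6^k\qquad(k\ge2).$$
So the state always enters $\{|x|\le\rho\}$, and $V$ is finite by Lemma 2(i). For large $\varepsilon$, it does so at a time $k$ with $(3/2)^k=O(\log\varepsilon)$. Thus $\log V(\varepsilon x)=O(4^k\log\varepsilon)=O((\log\varepsilon)^\sigma)$. ∎

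## VII. Concluding remarks

Under SA1 and SA2, the optimal value function is polynomially bounded exactly when the origin can be approached arbitrarily closely in a fixed number of steps. When the coefficients have transcendence degree at most one, a gap separates this case from all others. Two real parameters are enough to remove the gap, although only for a null set of their values.

We have not treated semidefinite stage costs, such as the one in the van der Pol example of [1], or degrees $\nu<1$. It also remains open which exponents $\lim_{\varepsilon\to\infty}\log\log W(\varepsilon)/\log\log\varepsilon$ can occur for systems with rational coefficients.
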